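# Straightening the Unfolded Path: A Short Approach to the Error Bound of Parallel Transport Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Transport Unfolding (PTU) estimates a geodesic distance by flattening a path of a proximity graph. Budninskiy, Yin, Feng, Tong and Desbrun bounded its error by combining a third-order estimate of Singer and Wu with a patch-by-patch holonomy argument. We give a proof that needs neither. It follows a single vector field, defined by $D_tW=\dot c$, which is compared with the algorithm through three matrix identities and with the geodesic distance through one commutation of derivatives. The best rate of the original theorem then holds for all admissible paths, including those near the boundary, and one of its assumptions becomes unnecessary.

## 1 Introduction

Graph distances overestimate geodesic distances when a path zigzags or skirts a void in the data. PTU [3] corrects for this by unrolling the path into $\mathbb R^d$ and measuring the gap between its two ends. Its main guarantee [3, Prop. 3 and App. A] concerns a path with $m$ vertices and edges of length at most $\varepsilon_g$, lying within $\varepsilon_d$ of the geodesic, with tangent frames estimated at scale $\varepsilon$. If $\kappa$ bounds the absolute value of the sectional curvature, then with high probability
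$$d_{\rm PTU}=d_g+\mathcal O\big(m^2(\varepsilon^3+\varepsilon_g^3+\varepsilon_g\varepsilon_d^2\kappa)\big).\tag{1}$$
In [3], the term $\varepsilon^3$ weakens to $\varepsilon$ for paths near the boundary. We give a short, self-contained proof of (1) with no such loss.

### 1.1 Previous Work

**Discrete connections.** Singer and Wu [5, Thms. B.1 and B.2] showed that aligning local PCA frames reproduces Levi-Civita transport to third order away from the boundary. This is the main input of the proof in [3], which is the only proof of (1) we know. The cruder fact that projection and transport agree to second order is classical; see [6] for a recent analysis of discrete transport between exactly known subspaces. First-order accuracy of local PCA up to the boundary is also known [1, Prop. 3.2].

**Affine transport.** The equation $D_tW=\dot c$ is Cartan's development written in a moving frame. Buser and Karcher [4, Ch. 6] call it affine translation and bound its dependence on the path by curvature times area times length. The central computation of our Proposition 2 is a form of their estimate. The accompanying Jacobi field bound is a crude version of Berger's comparison theorem. We derive both in full.

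### 1.2 Shortcomings of the existing proof

The argument of [3] transports every edge separately back to the first vertex, invoking the Singer–Wu theorem at each step. That theorem rests on high-order expansions and concentration inequalities, and it has a separate boundary case. A further hypothesis (Assumption II of [3]) compares chords with geodesic arcs. Finally, the region between path and geodesic is cut into quadrilaterals, whose holonomies are bounded and summed twice.

### 1.3 Overview and contributions

The main observation is that third-order accuracy is not needed. A transport error is a *relative* error, and the vector being transported has length at most $m\varepsilon_g$. Second-order accuracy over $m$ steps therefore costs only $m^2\varepsilon_g(\varepsilon+\varepsilon_g)^2$, which is already within (1). Second-order accuracy follows from linear algebra as soon as the frames are accurate to first order (Sec. 3.1).

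The same vector field also replaces the quadrilaterals: we slide the path onto the geodesic and differentiate once (Sec. 3.2). Probability enters only through the first-order accuracy of local PCA, which we reprove in Appendix A.

### 1.4 Notations and assumptions

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected $d$-manifold, possibly with boundary. We view tangent vectors as vectors of $\mathbb R^D$ and use operator norms for matrices. Let $\Pi(x)$ be the orthogonal projector onto $T_x\mathcal M$. By compactness there is a $\beta$ such that $\|\frac{d}{dt}\Pi(c(t))\|\le\beta|\dot c(t)|$ along every curve.

Consider a graph path $x_1,\dots,x_m$. Let $c:[0,1]\to\mathcal M$ join its vertices by arcs of length at most $\varepsilon_g$. These are geodesic arcs in [3], but any piecewise smooth arcs will do. The length of $c$ is $L\le m\varepsilon_g$. Let $c_g$ be the unit-speed geodesic realizing the distance $d_g$ from $x_1$ to $x_m$. We use two assumptions.

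**I. Tube.** The curve $c$ lies in a tubular neighborhood of $c_g$ of radius $\varepsilon_d$, with $\kappa\varepsilon_d^2\le\frac12$. That is,
$$c(t)=\exp_{b(t)}\xi(t),\qquad b(t)=c_g(\sigma(t)),\qquad \xi\perp c_g',\qquad|\xi|\le\varepsilon_d,$$
where $\sigma$ and $\xi$ are continuous and piecewise smooth, $\sigma(0)=0$, $\sigma(1)=d_g$, and $\xi(0)=\xi(1)=0$. The path may backtrack, and $c_g$ may be prolonged if the path overshoots an endpoint.

**S. Sampling.** The $n$ points are drawn independently from a bounded density on $\mathcal M$. Each frame is computed from at least $K$ other samples within Euclidean distance $\varepsilon$ of its center. Here $\varepsilon$ is below a constant depending on $\mathcal M$, and $K\ge c_0n\varepsilon^d$ for a fixed $c_0>0$.

Assumption I is the tubular neighborhood condition of [3, Sec. 3.7 and App. A]; Sec. 3.4 also treats metric neighborhoods. Assumption S covers the regime that [3] imports from [5], where the density is bounded above and below and each neighborhood consists of the order $n\varepsilon^d$ samples in a ball of radius $\varepsilon\asymp n^{-1/(d+2)}$. Constants in $\mathcal O(\cdot)$ depend only on $\mathcal M$, the density bound and $c_0$.

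## 2 Primer on Unfolding

### 2.1 PTU at a glance

The frame $T_s\in\mathbb R^{D\times d}$ at $x_s$ consists of the top $d$ left singular vectors of the matrix whose columns are the neighbors of $x_s$, centered at $x_s$. We set
$$Q_s=T_sT_s^t,\qquad\theta=\max_s\|Q_s-\Pi(x_s)\|,$$
and call $\theta$ the *tilt*. The discrete connection $R_s$ from frame $s$ to frame $s+1$ is the orthogonal polar factor of $S_s=T_{s+1}^tT_s$: if $S_s=U\Sigma V^t$ is an SVD, then $R_s=UV^t$. With $e_s=x_{s+1}-x_s$, the PTU estimate is
$$d_{\rm PTU}=\Big|\sum_{s=1}^{m-1}R_1^t\cdots R_{s-1}^t\,T_s^te_s\Big|.$$
Multiplying the sum by the orthogonal matrix $R_{m-1}\cdots R_1$ shows that $d_{\rm PTU}=|y_m|$, where
$$y_1=0,\qquad y_{s+1}=R_s\,(y_s+T_s^te_s).\tag{2}$$

### 2.2 The continuous counterpart

Let $D_t=\Pi\frac{d}{dt}$ be the covariant derivative along $c$. Define the continuous tangent field $W$ by
$$W(0)=0,\qquad D_tW=\dot c.\tag{3}$$
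In a parallel frame, $W$ is the integral of $\dot c$. Hence $|W(t)|$ is at most the length of $c$ on $[0,t]$.

### 2.3 Curvature

The curvature tensor $\mathcal R$ satisfies
$$|\mathcal R(X,Y)Y|\le\kappa|X||Y|^2,\qquad|\mathcal R(X,Y)Z|\le\tfrac43\kappa|X||Y||Z|.\tag{4}$$
The first bound holds because $X\mapsto\mathcal R(X,Y)Y$ is symmetric. Polarizing it bounds $B(X,Y,Z)=\mathcal R(X,Y)Z+\mathcal R(X,Z)Y$ by $2\kappa$ on unit vectors. The second bound then follows from the Bianchi identity, which gives $3\mathcal R(X,Y)Z=B(X,Y,Z)-B(Y,X,Z)$.

## 3 Bounding the Error

We compare $|W(1)|$ first with $d_{\rm PTU}$ and then with $d_g$.

### 3.1 From the algorithm to the vector field

**Proposition 1:** *With $\tau=2\theta+\beta\varepsilon_g$, every path satisfies $\big|d_{\rm PTU}-|W(1)|\big|\le3m\tau^2L$.*

*Proof:* Let $W_s$ be the value of $W$ at the vertex $x_s$. We show that $T_s^tW_s$ nearly obeys the recursion (2). On the arc from $x_s$ to $x_{s+1}$, any two of the projectors $Q_s$, $Q_{s+1}$ and $\Pi=\Pi(c(t))$ differ by at most $\tau$. Each of the following three errors contains two small factors.

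(a) *Moving along the arc.* Differentiating $W=\Pi W$ gives $\dot W-\dot c=\dot\Pi W$, and this vector is normal to $\mathcal M$ by (3). Therefore
$$T_s^t(\dot W-\dot c)=T_s^t(Q_s-\Pi)\,\dot\Pi\,W.$$
Integrating over the arc gives $|T_s^t(W_{s+1}-W_s-e_s)|\le\tau\beta\varepsilon_gL\le\tau^2L$.

(b) *Changing frames.* Since $W_{s+1}$ is tangent at $x_{s+1}$,
$$(T_{s+1}^t-S_sT_s^t)W_{s+1}=T_{s+1}^t(I-Q_s)W_{s+1}=T_{s+1}^t(Q_{s+1}-Q_s)\big(\Pi(x_{s+1})-Q_s\big)W_{s+1}.$$
This has norm at most $\tau^2L$.

(c) *Taking the polar factor.* We have
$$I-S_s^tS_s=T_s^t(I-Q_{s+1})T_s=T_s^t(Q_s-Q_{s+1})^2T_s.$$
Each singular value $\lambda$ of $S_s$ thus satisfies $0\le1-\lambda\le1-\lambda^2\le\tau^2$, so $\|R_s-S_s\|\le\tau^2$.

Applying (b), (c) and (a) in turn yields
$$\big|T_{s+1}^tW_{s+1}-R_s(T_s^tW_s+T_s^te_s)\big|\le3\tau^2L.$$
Since $R_s$ is orthogonal and $y_1=T_1^tW_1=0$, comparison with (2) gives $|y_m-T_m^tW_m|\le3(m-1)\tau^2L$. Finally,
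$$|W_m|^2-|T_m^tW_m|^2=|(\Pi(x_m)-Q_m)W_m|^2\le\tau^2|W_m|^2,$$
so $|T_m^tW_m|$ is within $\tau^2L$ of $|W_m|=|W(1)|$. ∎

### 3.2 From the vector field to the geodesic

**Proposition 2:** *Under Assumption I, $\big||W(1)|-d_g\big|\le\frac83\kappa\varepsilon_dL^2$.*

*Proof:* Slide $c$ onto the geodesic by $H(u,t)=\exp_{b(t)}(u\,\xi(t))$, for $0\le u\le1$. This homotopy fixes both endpoints and has $|\partial_uH|\le\varepsilon_d$.

*The intermediate curves have length at most $2L$.* For fixed $t$, the field $J(u)=\partial_tH$ is a Jacobi field with $J(1)=\dot c$. Its initial data $J(0)=\dot b$ and $J'(0)=D_t\xi$ are orthogonal, because $\xi$ stays normal to the parallel field $c_g'$. Work in a parallel frame and let $\mu=\max_u|J(u)|$. By (4), $|J''|\le\kappa\varepsilon_d^2\mu\le\mu/2$. So $J(u)$ is within $\mu/4$ of $J(0)+uJ'(0)$, whose norm is nondecreasing in $u$. Hence $\mu\le|\dot c|+\mu/2$, that is, $|\partial_tH|\le2|\dot c|$.

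*The endpoint value of $W$ moves slowly.* Solve (3) along each curve $H(u,\cdot)$ to obtain $W(u,t)$. Since $D_tW=\partial_tH$ and $D_u\partial_tH=D_t\partial_uH$, the definition of curvature gives
$$D_t\,(D_uW-\partial_uH)=\mathcal R(\partial_tH,\partial_uH)\,W.\tag{5}$$
The field in parentheses is continuous in $t$, also across corners. It vanishes at $t=0$. At $t=1$ it equals $\partial_uW(u,1)$, a derivative in the fixed space $T_{x_m}\mathcal M$. Let $\ell(t)$ be the length of $H(u,\cdot)$ on $[0,t]$, so that $|W|\le\ell$. Integrating (5) and using (4),
$$|\partial_uW(u,1)|\le\tfrac43\kappa\max|\partial_uH|\int_0^1\ell\,\dot\ell\,dt=\tfrac23\kappa\,\max|\partial_uH|\;\ell(1)^2.\tag{6}$$
The right side is at most $\frac83\kappa\varepsilon_dL^2$.

At $u=0$ the solution of (3) is $W=\sigma\,c_g'(\sigma)$, so $|W(0,1)|=d_g$. At $u=1$ it is the original field. Integrating (6) in $u$ completes the proof. ∎

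### 3.3 The error bound

**Theorem:** *For any orthonormal frames with tilt $\theta$, every path satisfying Assumption I has*
$$|d_{\rm PTU}-d_g|\le3mL\,(2\theta+\beta\varepsilon_g)^2+\tfrac83\,\kappa\,\varepsilon_dL^2.\tag{7}$$
*Under Assumption S, with probability $1-\mathcal O(ne^{-K})$, the bound (1) holds for all such paths simultaneously, whatever their distance to the boundary.*

*Proof:* Adding Propositions 1 and 2 gives (7). With the stated probability, $\theta=\mathcal O(\varepsilon)$ by Appendix A. Now substitute $L\le m\varepsilon_g$ and use
$$\varepsilon_g\varepsilon^2\le\varepsilon^3+\varepsilon_g^3,\qquad2\varepsilon_d\varepsilon_g^2\le\varepsilon_g\varepsilon_d^2+\varepsilon_g^3.\qquad∎$$

In the regime of [3, 5], $K$ is of order $n^{2/(d+2)}$, so the failure probability decays faster than any power of $n$. The reversed path obeys the same bound, and hence so does the symmetrized estimate that the algorithm outputs.

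### 3.4 Discussion

**Metric neighborhoods.** The neighborhood in Assumption I cannot be an arbitrary metric neighborhood. On a flat cylinder, $\kappa=0$ puts no limit on $\varepsilon_d$, yet a path forced the long way round unfolds to the long distance. The proof in [3] excludes this when it takes its quadrilaterals to bound small patches.

On a closed manifold with injectivity radius $r$, large flat neighborhoods are the only exception. Suppose merely that $c$ stays within distance $\varepsilon_d$ of $c_g$, with $\kappa\varepsilon_d^2\le\frac12$.

- *If $3\varepsilon_d<r$,* give $c$ constant speed and cut it into $N=\lceil L/\varepsilon_d\rceil$ equal arcs. Send each cut point to a nearest point of $c_g$, and interpolate linearly along $c_g$ to define $b$. As $c_g$ is minimizing, each piece of $b$ has length at most $3\varepsilon_d$, and $b$ has total length at most $L+2(N-1)\varepsilon_d\le3L$. Also $b(t)$ is within $3\varepsilon_d$ of $c(t)$, so we may take $\xi=\exp_b^{-1}c$. Now $|J''|\le\frac92\mu$, so $J$ is within $\frac9{16}\mu$ of the linear interpolant of its end values. Thus $\mu\le3(|\dot b|+|\dot c|)$, and the intermediate curves have length at most $12L$. By (6), Proposition 2 holds with $288$ in place of $\frac83$.
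- *If $3\varepsilon_d\ge r$ and $\kappa>0$,* then (1) is immediate. Both distances lie in $[0,L]$, while $m^2\varepsilon_g\varepsilon_d^2\kappa\ge(\kappa r^2/9)L$.

If only the vertices are known to be within $\varepsilon_d$ of $c_g$, replacing $\varepsilon_d$ by $\varepsilon_d+\varepsilon_g$ changes only the constants.

**Sharper dependence on the path.** It is suggested in [3] that tighter bounds may exist, and (7) is one. Take $L=\mathcal O(1)$, $m\asymp1/\varepsilon_g$ and $\varepsilon\asymp\varepsilon_g$. Then (1) reads $\mathcal O(\varepsilon_g+\kappa\varepsilon_d^2/\varepsilon_g)$, which deteriorates as the sampling around a fixed void is refined. The bound (7) reads $\mathcal O(\varepsilon_g+\kappa\varepsilon_d)$.

## 4 Conclusions

The PTU error bound follows from studying one linear equation, $D_tW=\dot c$. The algorithm solves it with a second-order error per step, and its endpoint value changes under homotopy at a rate controlled by curvature. Since (7) is deterministic, it applies to any tangent estimator whose tilt can be bounded. Extending it to samples that lie off the manifold is a natural next step.

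## Appendix A: First-order Accuracy of the Frames

This estimate is standard (compare [1, Prop. 3.2]). The version below allows voids and any rule for selecting neighbors.

**Proposition 3:** *Under Assumption S, with probability $1-\mathcal O(ne^{-K})$, every frame has tilt $\mathcal O(\varepsilon)$.*

*Proof:* Condition on a sample $x$. The set $\mathcal M\cap B(x,\varepsilon)$ is the graph, over a subset of $T_x\mathcal M$, of a map with zero value and derivative at the origin and uniformly bounded second derivatives. Hence its points $z$ satisfy $|(I-\Pi(x))(z-x)|\le C\varepsilon^2$. Moreover, for a unit tangent vector $w$, the slab
$$\{z\in\mathcal M\cap B(x,\varepsilon):\ |\langle z-x,w\rangle|\le2\eta\varepsilon\}$$
has probability at most $C\eta\varepsilon^d$.

The chance that this slab contains at least $k=\lceil K/2\rceil$ other samples is at most
$$\binom nk(C\eta\varepsilon^d)^k\le(2eC\eta/c_0)^k\le e^{-K},$$
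once $\eta$ is a small enough constant. Take a union bound over an $\eta$-net of directions $w$ and over the $n$ centers. With probability $1-\mathcal O(ne^{-K})$, each of these slabs contains fewer than $K/2$ other samples.

On this event, let $X$ be the centered matrix of the $K'\ge K$ neighbors of $x$. Approximate any unit tangent vector $w$ by a vector of the net. At least half of the neighbors then satisfy $|\langle z-x,w\rangle|\ge\eta\varepsilon$, so $|X^tw|\ge\eta\varepsilon\sqrt{K'/2}$. By the min-max principle, the $d$-th singular value of $X$ obeys the same lower bound.

The truncated SVD expresses the frame as $T=XV_d\Sigma_d^{-1}$. As $TT^t$ and $\Pi(x)$ are orthogonal projectors of equal rank,
$$\|TT^t-\Pi(x)\|=\|(I-\Pi(x))T\|\le\|(I-\Pi(x))X\|\,\|\Sigma_d^{-1}\|\le\frac{C\varepsilon^2\sqrt{K'}}{\eta\varepsilon\sqrt{K'/2}}=\mathcal O(\varepsilon).\qquad∎$$
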